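# Stable Minima Beyond ReLU: Sharp Generalization Rates for GELU, SiLU and Softplus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-layer ReLU networks trained on $n$ inputs drawn uniformly from the $d$-dimensional ball, Liang, Qiao, Wang and Parhi placed the worst-case generalization gap of flat solutions between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$. We determine this gap up to logarithmic factors, for every $d\ge2$, over a family of activations that contains ReLU, GELU, SiLU and softplus. For the smooth activations at polynomial width, the rate is $n^{-(d+2)/(d+1)^2}$. Smoothing therefore improves the rate polynomially but does not remove the curse of dimensionality. We also find the dependence on the step size $\eta$ and on the scale $\tau$ at which the ReLU is smoothed. In every dimension, smoothing begins to matter at $\tau=(\eta/n)^{1/6}$. Finally, the restriction on width is necessary. At unrestricted width, flat global minima of GELU, SiLU and softplus networks approximate every continuous interpolant of the data.

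## 1 Introduction

A minimum of the training loss is linearly stable for gradient descent (GD) with step size $\eta$ only if the largest Hessian eigenvalue there is at most $2/\eta$ (Wu et al., 2018). In practice, GD spends much of training near this threshold (Cohen et al., 2021). It is natural to ask how much generalization this single inequality guarantees.

Liang et al. (2025, Theorem 3.5) studied the question for bounded two-layer ReLU networks with inputs uniform on the unit ball. They proved an upper bound $\widetilde O(n^{-1/(2d+4)})$ and a lower bound $n^{-2/(d+1)}$ on the generalization gap. They traced the slow rate to *neural shattering*: a neuron that is active only on a small cap near the boundary costs almost no curvature.

Their Appendix A.4 reports similar behavior in experiments with GELU and proposes that the mechanism persists there. Their proofs do not cover this case. A GELU neuron is not homogeneous, is not monotone, and never switches off completely. Its second derivative also adds an unbounded term of either sign to the Hessian. This leaves the following question.

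> *What is the exact rate at which flat two-layer networks generalize, and how does it depend on the activation?*

We answer it up to logarithmic factors for the activations $\phi_\tau(z)=\tau\varphi(z/\tau)$. Here $\varphi$ is GELU, SiLU, softplus, or any other function satisfying Definition 2.1. The value $\tau=1$ gives the usual smooth activation, and $\tau=0$ gives the ReLU.

### 1.1 Contributions

1. We show that the worst-case generalization gap of flat networks of polynomial width has order
$$
\big(\eta^{d}\,\bar\tau^{2d}\,n^{d+2}\big)^{-1/(d+1)^2},\qquad \bar\tau=\max\{\tau,(\eta/n)^{1/6}\},
$$
up to logarithms, whenever this quantity is at most one (Theorem 3.2). The lower bound holds for every risk estimator. At $\tau=0$ the theorem has no dependence on width and improves both bounds of Liang et al. (2025).

2. We show that the same rate governs nonparametric estimation from noisy labels (Theorem 3.3).

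3. We show that no width-free bound holds for GELU, SiLU or softplus (Theorem 3.4). Flatness forces the gap to vanish up to width $\exp(n^{c})$, and it permits a constant gap at width $\exp(Cn^{1+2/d})$.

The table lists the exponent $a$ in the rate $n^{-a}$ for a fixed step size.

| Result | Exponent | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|---|
| Liang et al., ReLU, upper bound | $\frac1{2d+4}$ | $1/8$ | $1/10$ | $1/14$ |
| Liang et al., ReLU, lower bound | $\frac2{d+1}$ | $2/3$ | $1/2$ | $1/3$ |
| Theorem 3.2, $\tau=0$, both bounds | $\frac{2(d+3)}{3(d+1)^2}$ | $10/27$ | $1/4$ | $4/27$ |
| Theorem 3.2, GELU, SiLU, softplus, both bounds | $\frac{d+2}{(d+1)^2}$ | $4/9$ | $5/16$ | $7/36$ |

Two ideas handle the smooth case.

**Counting sharp neurons.** A smooth neuron has a sharp kink only if its preactivation is large. It then contributes to the output-layer block of the Hessian, however small its output weight is. Flatness thus limits the *number* of sharp neurons in each cap. The other neurons are analytic on the scale of the cap and merge into one polynomial.

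**Controlling the tails.** A neuron that operates in the left tail of the activation can have an enormous output weight. We use the curvature in its bias to bound its contribution to the function by a power of $n$. The width then enters only through its logarithm.

### 1.2 Related Work

**Stable minima and function spaces.** Mulayoff et al. (2021) and Nacson et al. (2023) showed that flatness bounds a weighted variation norm of a ReLU network. Our Lemma B.1 localizes their idea of testing the Hessian in a direction where neurons cannot cancel. Qiao et al. (2024) derived univariate generalization bounds.

The closest work is Liang et al. (2025). From it we take the separation of boundary and interior, the packing by caps, and the reduction from risk estimation to function estimation. Liang et al. (2026a) treat other input distributions. For densities that behave like the uniform one at the boundary, their exponents remain $1/(2d+4)$ and $2/(d+1)$. Liang et al. (2026b) study convolutional networks.

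**Approximation by shallow networks.** We use the uniform approximation theorem of Siegel (2025). Variation spaces with boundary weights are studied by DeVore et al. (2025) and Yang and Shi (2026). Our family of caps resembles the cap coverings of Bárány and Larman (1988). Our lower bound uses oscillating ridge functions in separated directions, as in Siegel and Xu (2024), together with the method of Ingham (1936).

**Loss curvature and generalization.** Wen et al. (2023) exhibit flattest ReLU networks that memorize. Vardhan et al. (2026) prove generalization of flattest interpolants for homogeneous activations. Qiao and Wang (2025) obtain flat overfitting solutions from the saturation of the logistic loss. Theorem 3.4 has a related cause, with the saturation located in the activation.

## 2 Preliminaries, Notation, and Problem Setup

Throughout, $d\ge2$. We write $\mathbb B_s$ for the closed ball of radius $s$ in $\mathbb R^d$, and $\mathbb B=\mathbb B_1$. The positive constants $c,C$ may change from line to line.

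**Activations.**

**Definition 2.1.** A function $\varphi:\mathbb R\to\mathbb R$ is *admissible* if the following hold for some $c,C>0$, $z_0\ge1$ and $q\ge0$.

- (A1) It extends holomorphically to a strip around $\mathbb R$, on which $|\varphi(z)|\le C(1+|z|)$.
- (A2) On $\mathbb R$ we have $|\varphi''(z)|\le Ce^{-c|z|}$, and $\varphi(z)-z_+\to0$ as $|z|\to\infty$.
- (A3) For real $z\le-z_0$ we have $\varphi(z)\ne0$, $\varphi'(z)/\varphi(z)\ge c|z|^q$, and $|\varphi(z+\zeta)|\le C|\varphi(z)|$ for all complex $|\zeta|\le c|z|^{-q}$.

Softplus $\log(1+e^z)$, SiLU $z/(1+e^{-z})$ and GELU $z\Phi(z)$ are admissible (Lemma G.1). Here $\Phi$ is the standard normal distribution function.

Fix an admissible $\varphi$. We use the activation $\phi(z)=\tau\varphi(z/\tau)$, with $\phi(z)=z_+$ when $\tau=0$. Except in Theorem 3.4, we assume
$$\tau\in\{0\}\cup[n^{-1/2},1].$$

**Networks and loss.** Given data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$, let
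$$
f_\theta(x)=\sum_{k}v_k\phi(w_k^{\mathsf T}x-b_k)+\beta,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .
$$
The pairs $(x_i,y_i)$ are i.i.d., and $x_i$ is uniform on $\mathbb B$. Let $\mathfrak P_D$ be the set of such distributions with $|y|\le D$. We write $P$ and $P_n$ for population and sample averages, and we put
$$R(f)=P(f-y)^2,\qquad \hat R(f)=P_n(f-y)^2,\qquad \|f\|_2^2=Pf^2.$$

**Flat solutions.** Let
$$
\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)=\Big\{\theta\text{ of width at most }K:\ \lambda_{\max}(\nabla^2\mathcal L(\theta))\le\tfrac2\eta,\ \ \|f_\theta\|_{L^\infty(\mathbb B)}\le M\Big\}.
$$
As in Liang et al. (2025), stationarity is not required. When $\tau=0$ we exclude parameters that place a training input on a kink.

If $\dot f,\ddot f$ are the first two derivatives of $f_\theta$ in a direction $\dot\theta$, then
$$
\dot\theta^{\mathsf T}\nabla^2\mathcal L\,\dot\theta=P_n\dot f^2+P_n\big[(f_\theta-y)\ddot f\big].\tag{1}
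$$

## 3 Main Results

For a curvature budget $\Lambda>0$ and a probability mass $p$, define
$$
m_\Lambda(p)=\min\Big\{\Big(\frac{\Lambda}{\tau^2p}\Big)^{\frac d{d+2}},\ \Big(\frac\Lambda p\Big)^{\frac{2d}{d+3}}\Big\},
$$
where the first term is infinite if $\tau=0$. For $\delta\in(0,1/2)$, let
$$
\ell=\log(nK/\delta)\ \text{ if }\tau>0,\qquad \ell=\log(n/\delta)\ \text{ if }\tau=0 .
$$
When $\tau=0$ we allow $K=\infty$.

About $\varepsilon^{-(d-1)/2}$ disjoint caps of depth $\varepsilon$ fit in the ball, each of mass about $\varepsilon^{(d+1)/2}$. Our first result says that a flat network has about $m_\Lambda(p)$ degrees of freedom in a cap of mass $p$. We write $\mathcal N$ for covering numbers.

**Theorem 3.1.** *Let $M\ge1$ and $\Lambda=1/\eta+M^2$. There is a non-random class $\mathcal F$ of continuous functions bounded by $M$ with the following properties, where $C=C(d,\varphi)$.*

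*(a) With probability at least $1-\delta/2$ over the inputs, $\mathcal F$ contains $f_\theta$ for all labels in $[-M,M]$ and all $\theta\in\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)$.*

*(b) If $n\ge C$, $\Lambda\le n^2$, $\ell^3n^{-2/(d+1)}\le\varepsilon\le1/2$ and $1/n\le\rho\le1$, then*
$$
\log\mathcal N\big(\rho,\mathcal F,L^\infty(\mathbb B_{1-\varepsilon})\big)\le C\ell^C\,\varepsilon^{-\frac{d-1}2}\,m_\Lambda\big(\varepsilon^{\frac{d+1}2}\big)\,\rho^{-\frac{2d}{d+3}} .
$$

The proof is in Appendix B.

### 3.1 The Generalization Gap Depends on the Smoothness of the Activation

Define
$$
r(\Lambda)=\min\Big\{1,\ \Big(\frac{\Lambda^d}{\bar\tau^{2d}\,n^{d+2}}\Big)^{1/(d+1)^2}\Big\},\qquad \bar\tau=\max\{\tau,(n\Lambda)^{-1/6}\}.
$$
Suppose that the second term of the minimum is at most one. Solving $m_\Lambda(p)=np$ on each branch shows that $p_*=r(\Lambda)^{(d+1)/2}$ satisfies
$$
m_\Lambda(p_*)=np_*=(n\Lambda/\bar\tau^2)^{d/(2d+2)}.\tag{2}
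$$
Thus $r$ is the depth at which a cap has as many degrees of freedom as data points.

**Theorem 3.2.** *Let $D>0$ and $M\ge\max\{D,1\}$.*

*(a) There is $C=C(d,\varphi)$ such that, for every distribution in $\mathfrak P_D$ and every $\eta>0$, with probability at least $1-\delta$,*
$$
\sup_{\theta\in\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)}|R(f_\theta)-\hat R(f_\theta)|\le C\ell^CM^2\,r(1/\eta+M^2).
$$

*(b) Fix $\eta_0\in(0,2)$. There are $c,C>0$, depending only on $d,\varphi,D,\eta_0$, such that for $n\ge C$, $\eta\le\eta_0$ and $K\ge Cn\,r(1/\eta)$,*
$$
\inf_{\tilde R}\ \sup_{\mathcal P\in\mathfrak P_D}\ \mathbb E\sup_{\theta\in\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)}|R(f_\theta)-\tilde R(f_\theta;\mathcal D)|\ \ge\ \frac{c\,r(1/\eta)}{\log n}.
$$
*The infimum runs over all risk estimators. Moreover, if $y\equiv0$, then with probability at least $1-1/n$ some $\theta$ in this set has $\hat R(f_\theta)\le e^{-n^c}$ and $R(f_\theta)\ge c\,r(1/\eta)/\log n$.*

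The proofs are in Appendices C and D. For $\eta<2$ we have $r(1/\eta+M^2)\le(1+2M^2)\,r(1/\eta)$. Hence, for fixed $M$ and polynomial width, the two bounds agree up to logarithms jointly in $n$, $\eta$ and $\tau$. No bound on the weights is assumed. For fixed $\eta$, the lower bound uses only $o(n)$ neurons.

### 3.2 Nonparametric Function Estimation With Flat Networks

**Theorem 3.3.** *Fix $M\ge1$, $\sigma>0$ and $\eta_0\in(0,2)$, and let $\eta\le\eta_0$. Suppose that $y_i=f_0(x_i)+\epsilon_i$, where $|f_0|\le M$ and the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the inputs. The constants below depend on $d,\varphi,M,\sigma,\eta_0$.*

*(a) With probability at least $1-\delta$, every $\theta\in\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)$ with $\hat R(f_\theta)\le\hat R(f_0)$ satisfies*
$$
P(f_\theta-f_0)^2+P_n(f_\theta-f_0)^2\le C\ell^C\,r(1/\eta).
$$

*(b) Let $n\ge C$ and $K\ge Cn\,r(1/\eta)$. There is a non-random finite set $\mathcal T$ of networks with*
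$$
\inf_{\hat f}\max_{f_0\in\mathcal T}\mathbb E\|\hat f-f_0\|_2^2\ge c\,r(1/\eta)/\log n .
$$
*Under each $f_0\in\mathcal T$, all networks in $\mathcal T$ belong to $\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)$ with probability at least $1-2/n$.*

The proof is in Appendix E. Part (a) compares only the total training losses of $f_\theta$ and $f_0$. Theorem 3.6 of Liang et al. (2025) requires this comparison at every data point.

### 3.3 Smooth Activations Admit No Width-Free Bound

The output bias forces $\lambda_{\max}(\nabla^2\mathcal L)\ge1$ for every network. With a smooth activation and enough neurons, any continuous interpolant can be approximated at nearly this curvature.

**Theorem 3.4.** *Let $\varphi$ be GELU, SiLU or softplus. Fix $\tau\in(0,1]$ and $\epsilon\in(0,1/10]$.*

*(a) Suppose that the inputs are distinct and that $g\in C(\mathbb B)$ satisfies $g(x_i)=y_i$ for all $i$. Then some finite network has*
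$$\mathcal L(\theta)=0,\qquad \lambda_{\max}(\nabla^2\mathcal L(\theta))\le1+\epsilon,\qquad \|f_\theta-g\|_{L^\infty(\mathbb B)}\le\epsilon.$$

*(b) Suppose that $y\equiv0$. With probability at least $1-1/n$, some network of width at most $\exp(Cn^{1+2/d})$ has $\mathcal L(\theta)=0$, $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le1+\epsilon$, $\|f_\theta\|_{L^\infty(\mathbb B)}\le1$ and $R(f_\theta)\ge1/2$. Here $C=C(d,\tau,\epsilon)$.*

The proof is in Appendix F. Part (b) shows that some power of $\log K$ must appear in Theorem 3.2(a) for these activations.

## 4 Discussion and Conclusion

Flat GELU networks admit neural shattering, as Liang et al. (2025) anticipated, but they generalize at a different rate from flat ReLU networks. At polynomial width, smoothing multiplies the exponent by $3(d+2)/(2d+6)$, which tends to $3/2$. At unrestricted width the comparison reverses: flat ReLU networks still generalize, and flat GELU networks need not.

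The results have several limits. The powers of the logarithms are not optimized, and the cases $d=1$ and $0<\tau<n^{-1/2}$ are not treated. For $\tau>0$, the zero-label networks in Theorem 3.2(b) have exponentially small loss, but we do not show that they are exact minima. Finally, our lower bounds concern the worst flat solution. They do not identify which solution GD selects from a random initialization.

## A Overview of the Proofs

For a unit vector $u$, call $1-u^{\mathsf T}x$ the *depth* of $x$ in direction $u$, and let
$$\mathrm{Cap}(u,t)=\{x\in\mathbb B:1-u^{\mathsf T}x\le t\}.$$
The depth has density proportional to $(t(2-t))^{(d-1)/2}$ on $[0,2]$. Hence this cap has mass of order $t^{(d+1)/2}$ for $t\le2$. The identity $2(1-u^{\mathsf T}x)=\|u-x\|^2+1-\|x\|^2$ gives, for $x\in\mathbb B$,
$$
\Big|\sqrt{1-u^{\mathsf T}x}-\sqrt{1-u'^{\mathsf T}x}\Big|\le\|u-u'\|,\qquad \|x-u\|^2\le2(1-u^{\mathsf T}x).\tag{3}
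$$

Informally, $m_\Lambda$ arises as follows. Rescale a cap of mass $p$ to unit size. A neuron that resolves frequency $\omega$ there has output of size at least $\tau\omega$. Flatness therefore allows about $\Lambda/(p\tau^2\omega^2)$ such neurons. The remaining neurons merge into a polynomial with about $\omega^d$ coefficients. Balancing these counts gives the first term of $m_\Lambda$. The second term comes from a bound $\Lambda/p$ on the variation norm in the rescaled cap.

Appendix B makes this precise, and Appendix C sums over dyadic shells. Appendix D constructs flat networks that use all of these degrees of freedom. Auxiliary facts are collected in Appendix G.

## B Proof of Theorem 3.1: Metric Entropy of Flat Networks

Call the inputs *regular* if they satisfy the conclusion of Lemma G.2. Let $\mathcal F$ consist of all $f_\theta$ such that $\theta\in\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)$ for some $\mathcal D$ with regular inputs and labels in $[-M,M]$. Part (a) follows from that lemma.

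For (b), fix such $\mathcal D$ and $\theta$. Let $t_0=C(\ell/n)^{2/(d+1)}$ with $C$ large. By regularity, every interval of depths in $[0,2]$ of length at least $t_0$ contains an input. Also, caps of depth at least $t_0$ have comparable sample and population mass. For large $n$ the hypotheses give $\varepsilon\ge\ell^2t_0$ and $\ell\le n$. The residuals are bounded by $2M\le2\sqrt\Lambda$.

Put $L=C_1\ell$, where $C_1$ is a large constant. The exponents in bounds $n^C$ below do not depend on $C_1$ once $n$ is large. We may therefore choose $C_1$ so that each error of size $n^Ce^{-cL}$ is at most $e^{-3\ell}$. We call such errors *negligible*. A sum of $K$ of them is at most $n^{-3}$. When $\tau=0$, all of them vanish.

Absorb neurons with $w_k=0$ into a constant. For the others, write $w_k=a_ku_k$ with $a_k>0$ and $\|u_k\|=1$. The preactivation is then
$$
z_k(x)=h_k-a_k(1-u_k^{\mathsf T}x),\qquad h_k=a_k-b_k .
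$$
Call neuron $k$ *firing* if $\max_{\mathbb B_{1-\varepsilon/2}}z_k>L\tau$, and *soft* otherwise. A firing neuron has *scale* $t_k=\min\{1,h_k/a_k\}\in(\varepsilon/2,1]$. Lemma B.2 assigns scales to soft neurons.

### B.1 Assigning Neurons to Caps

For each $t\in\{1,\frac12,\frac14,\dots\}$ with $t>\varepsilon/4$, fix a maximal $\sqrt t/4$-separated set of unit vectors $u$. Call the pairs $(t,u)$ *cells*, and associate with each cell the cap $Q=\mathrm{Cap}(u,6t)$. There are at most $C\varepsilon^{-(d-1)/2}$ cells. By (3), each point lies in the caps of at most $C\log n$ cells.

Assign a neuron of scale $t_k$ to a cell with $t\le t_k<2t$ and $\|u-u_k\|\le\sqrt t/4$. By (3),
$$
\mathrm{Cap}(u,t/16)\subset\mathrm{Cap}(u_k,t_k/2),\qquad \mathrm{Cap}(u_k,2t_k)\subset Q\subset\mathrm{Cap}(u_k,8t_k).\tag{4}
$$

### B.2 Firing Neurons

**Lemma B.1.** *Let $I$ be the set of firing neurons in a cell $(t,u)$. Put $p=t^{(d+1)/2}$ and $g_k=a_kt_k\le h_k$. Then*
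$$
\sum_Ih_k^2\le\frac{C\Lambda}p,\qquad \sum_Iv_k^2\le n^C,\qquad \sum_I|v_k|g_k\le\frac{CL\Lambda}p .
$$
*For each $k\in I$, the function $v_k\phi(z_k)$ is negligible on $\mathbb B\setminus Q$.*

*Proof.* The cap $\mathrm{Cap}(u,t/16)$ has sample mass at least $cp$. On it, (4) gives $z_k\ge h_k/2>L\tau/2$ for every $k\in I$. Hence $\phi(z_k)\ge h_k/4$ and $\phi'(z_k)\ge1/2$ there.

Apply (1) with $\dot v_k=h_k$ for $k\in I$ and all other coordinates zero. Then $\ddot f=0$, so
$$cp\Big(\sum_I h_k^2\Big)^2\le2\Lambda\sum_I h_k^2.$$
This is the first bound.

Next put
$$e_k=P_n|\phi''(z_k)|,\qquad \gamma_k=\frac{|v_k|}{\Lambda+\sqrt\Lambda|v_k|e_k},$$
with $e_k=0$ if $\tau=0$. Apply (1) with $\dot b_k=-\gamma_k\operatorname{sgn}v_k$ for $k\in I$. This gives
$$
cp\Big(\sum_I\gamma_k|v_k|\Big)^2\le2\sum_I\gamma_k^2\big(\Lambda+\sqrt\Lambda|v_k|e_k\big)=2\sum_I\gamma_k|v_k| .
$$
Therefore
$$
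\sum_I\frac{v_k^2}{\Lambda+\sqrt\Lambda|v_k|e_k}\le\frac Cp.\tag{5}
$$
Since $e_k\le C\sqrt n$, this first gives $|v_k|\le n^C$ and then $\sum_I v_k^2\le n^C$. If $x\in\mathbb B\setminus Q$, then $t_k<1$ and $z_k(x)\le-h_k<-L\tau$. The last assertion now follows from Lemma G.1(i).

For $\tau=0$, the third bound follows from (5) and the Cauchy–Schwarz inequality. Suppose that $\tau>0$. The slab $\{x\in\mathbb B:|z_k|\le L\tau\}$ has width at most $2L\tau/a_k$ and lies in $\mathrm{Cap}(u_k,2t_k)$. Its mass is therefore at most $CpL\tau/g_k$. Regularity and (A2) give
$$
e_k\le CL\Big(\frac p{g_k}+\frac1{n\tau}\Big).
$$
Substituting in (5),
$$
\sum_I\min\Big\{\frac{v_k^2}\Lambda,\ \frac{|v_k|g_k}{\sqrt\Lambda\,p},\ \frac{|v_k|n\tau}{\sqrt\Lambda}\Big\}\le\frac{CL}p .
$$
Split $I$ according to which term attains the minimum, and use $\sum_I g_k^2\le C\Lambda/p$. The three parts contribute to $\sum_I|v_k|g_k$ at most
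$$
\frac{C\sqrt L\,\Lambda}p,\qquad CL\sqrt\Lambda,\qquad \frac{CL\Lambda}p\cdot\frac1{n\tau\sqrt p},
$$
respectively. Since $n\tau\sqrt p\ge\sqrt{np}\ge1$, the third bound follows. ∎

### B.3 Soft Neurons

**Lemma B.2.** *For a soft neuron, either $v_k\phi(z_k)$ is negligible on $\mathbb B_{1-\varepsilon}$, or there is a scale $t_k\in(\varepsilon/2,1]$ for which this function has the following properties.*

1. *It is negligible on $\mathbb B_{1-\varepsilon}\setminus\mathrm{Cap}(u_k,2t_k)$.*
2. *On $\mathbb B_{1-\varepsilon}\cap\mathrm{Cap}(u_k,8t_k)$ it differs negligibly from a polynomial of degree at most $CL^{q+2}$.*
3. *If $t_k<1$, it is bounded by $n^C$ on $\mathbb B_{1-\varepsilon}$.*

*Proof.* If $\tau=0$, the neuron vanishes on $\mathbb B_{1-\varepsilon}$. Suppose that $\tau>0$, and put
$$
\zeta=z_k/\tau,\qquad \alpha=a_k/\tau,\qquad s=\max_{\mathbb B_{1-\varepsilon/2}}\zeta\le L,\qquad \zeta^*=\max_i\zeta(x_i).
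$$
At depth $t$ we have $\zeta=s-\alpha(t-\varepsilon/2)$. Every point of $\mathbb B_{1-\varepsilon}$ has depth at least $\varepsilon$. Some input has depth at most $\varepsilon/2$, so $\zeta^*\ge s$.

Let $m_j=\max_i|\varphi^{(j)}(\zeta(x_i))|$. Formula (1) for the single coordinate $b_k$ gives $v_k^2m_1^2/n\le2\Lambda+2M|v_k|m_2/\tau$. Hence
$$
|v_k|\le n^C\big(m_1^{-1}+m_2m_1^{-2}\big).\tag{6}
$$

*Case 1: $\zeta^*\le-z_0$.* By (A3) and Lemma G.1(ii),
$$m_1\ge c|\zeta^*|^q|\varphi(\zeta^*)|,\qquad m_2\le C|\zeta^*|^{2q}|\varphi(\zeta^*)|.$$
Thus (6) gives $|v_k\varphi(s)|\le|v_k\varphi(\zeta^*)|\le n^C$. This bounds the neuron on $\mathbb B_{1-\varepsilon}$.

Put $t'=L|s|^{-q}/\alpha$. At depths at least $\varepsilon/2+t'$ we have $|\varphi(\zeta)|\le e^{-cL}|\varphi(s)|$. If $t'\le\varepsilon/2$, the neuron is therefore negligible on $\mathbb B_{1-\varepsilon}$. Otherwise set $t_k=\min\{1,t'\}$, so that properties 1 and 3 hold.

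On the set in property 2, $\zeta$ lies in $[s-8L|s|^{-q},s]$. By (A3), $|\varphi|\le C|\varphi(s)|$ on the complex $c(9L|s|)^{-q}$-neighborhood of this interval. Lemma G.3, with $T=CL^{q+1}$ and $j=0$, gives property 2.

In the remaining cases $\zeta^*>-z_0$. Let $Z$ and $\mu$ be as in Lemma G.1(iii). Consider the first $3|Z|+1$ consecutive depth intervals of length $t_0$. On at least one of them, $\zeta$ stays at distance at least $\alpha t_0/2$ from $Z$. That interval contains an input, at which $\zeta\ge-z_0-C\alpha t_0$. Since $m_2\le C$, Lemma G.1(iii) and (6) give
$$
|v_k|\le n^C(1+\alpha^{-2\mu})\exp\big(C(\alpha t_0)^{q+1}\big).\tag{7}
$$

*Case 2: $\zeta^*>-z_0$ and $\alpha t_0>1$.* Here $\alpha\varepsilon\ge\ell^2\alpha t_0\ge4L$. On $\mathbb B_{1-\varepsilon}$ we therefore have
$$\zeta\le L-\alpha\varepsilon/2\le-\ell^2\alpha t_0/4.$$
By (7) and Lemma G.1(ii), the neuron is bounded there by $n^Ce^{-c\ell^2}$, which is negligible.

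*Case 3: $\zeta^*>-z_0$ and $\alpha t_0\le1$.* Now $|v_k|\le n^C(1+\alpha^{-2\mu})$. Put $t'=2L/\alpha$. If $t'<1$, then $|v_k|\le n^C$, and $\zeta\le-L$ at depths at least $\varepsilon/2+t'$. As in Case 1, the neuron is negligible if $t'\le\varepsilon/2$. Otherwise properties 1 and 3 hold with $t_k=\min\{1,t'\}$.

On the set in property 2, the range of $\zeta$ is an interval in $[-n^C,L]$ of length at most $\min\{2\alpha,16L\}$. Apply (A1) and Lemma G.3 with $T=CL$ and $j=2\mu$. The error is at most
$$
n^C(1+\alpha^{-2\mu})\min\{2\alpha,16L\}^{2\mu}e^{-L},
$$
which is negligible. ∎

### B.4 The Covering

Fix a cell, and let $F_Q=\sum_Iv_k\phi(z_k)$ be the sum of its firing neurons. By Lemma B.1, $|F_Q|\le C\sum_I|v_k|h_k\le n^C$. By (4),
$$z_k\in[h_k-8g_k,h_k]\subset[-7h_k,h_k]\quad\text{on }Q.$$
We bound the entropy of the possible $F_Q$ in $L^\infty(Q)$, at a scale $\rho'\in[n^{-2},1]$, in two ways. Recall that a ball of radius $B\ge\rho'$ in a normed space of dimension $N$ has entropy at most $N\log(3B/\rho')$ at this scale.

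*First bound, for $\tau>0$.* Let $\omega=(\Lambda/(\tau^2p))^{1/(d+2)}\ge1$. By Lemma B.1, at most $C\omega^d$ neurons have $h_k>\tau\omega$. Their parameters are bounded by $n^C$, so rounding these parameters costs entropy $C\omega^d\log n$.

For the other neurons, $z_k/\tau\in[-7\omega,\omega]$ on $Q$. By (A1) and Lemma G.3, their sum is within $n^{-3}$ of a polynomial of degree at most $C\omega L$. This polynomial is bounded by $n^C$ on $Q$. The total entropy is at most $C\ell^C\omega^d$.

*Second bound.* By John's theorem, there are affine coordinates in which $\mathbb B_{1/d}\subset Q\subset\mathbb B$. In these coordinates, $z_k$ has gradient of norm at most $4dg_k$. Lemma G.1(i) expresses $\phi(z_k)$ as a mixture of shifted ReLUs. Those whose kinks miss $\mathbb B$ are affine on it.

Thus $F_Q$ is an affine function plus an element of $(CL\Lambda/p)\,\mathcal V$, where $\mathcal V$ is defined in Lemma G.4. By subtraction, the affine part is bounded by $n^C$ on $Q$. Lemma G.4 bounds the entropy by $C\ell^C(\Lambda/(p\rho'))^{2d/(d+3)}$.

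The smaller of the two bounds is at most
$$
C\ell^Cm_\Lambda(p)\,(\rho')^{-2d/(d+3)}.\tag{8}
$$

By (4) and Lemmas B.1 and B.2, on $\mathbb B_{1-\varepsilon}$ we have
$$
f_\theta=\pi_0+\sum_{\text{cells}}1_QF_Q+\sum_{\text{cells with }t<1}1_Q\pi_Q+O(n^{-3}),
$$
where $\pi_0$ and the $\pi_Q$ are polynomials of degree at most $CL^{q+2}$. Here $\pi_0$ collects the constants and the soft neurons of scale one.

Each $\pi_Q$ is bounded by $e^{C\ell}$ on $Q\cap\mathbb B_{1-\varepsilon}$. Since $|f_\theta|\le M$, the same bound holds for $\pi_0$ on $\mathbb B_{1-\varepsilon}$. Each polynomial therefore costs entropy at most $C\ell^C$.

Cover every term at scale $\rho'=\rho/(C\log n)$. There are at most $C\varepsilon^{-(d-1)/2}$ cells, and $1\le m_\Lambda(p)\le Cm_\Lambda(\varepsilon^{(d+1)/2})$ in each. Summing (8) proves the theorem. ∎

## C Proof of Theorem 3.2(a): Upper Bound on the Generalization Gap

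Let $\Lambda=1/\eta+M^2$ and $r=r(\Lambda)$. Then $r\ge n^{-(d+2)/(d+1)^2}\ge n^{-1/2}$.

The gap never exceeds $4M^2$, so the claim is trivial if $r>1/2$ or $n\le C$. It is also trivial if $r<\ell^3n^{-2/(d+1)}$, because then $\ell^3>n^{d/(d+1)^2}$ and $\ell^6r\ge1$. In the remaining case $\Lambda\le n^2$, and Theorem 3.1 applies to every $\varepsilon\in[r,1/2]$.

For dyadic $\varepsilon$ in this range, let $A=\{x:\varepsilon<1-\|x\|\le2\varepsilon\}$ and $p=\varepsilon^{(d+1)/2}$. For $f,f'\in\mathcal F$, the $L^2(P_n)$ distance between $(f-y)^21_A$ and $(f'-y)^21_A$ is at most
$$4M\sqrt{P_n(A)}\,\|f-f'\|_{L^\infty(\mathbb B_{1-\varepsilon})}.$$
Also $\mathbb E\sqrt{P_n(A)}\le C\sqrt\varepsilon$. Symmetrization and Dudley's entropy bound (Wainwright, 2019, Chapters 4–5) give
$$
\begin{aligned}
\mathbb E\sup_{\mathcal F}\big|(P_n-P)\big[(f-y)^21_A\big]\big|
&\le\frac{CM}n+CM\sqrt{\frac\varepsilon n}\int_{1/n}^{M}\sqrt{1+\log\mathcal N(\rho,\mathcal F,L^\infty(\mathbb B_{1-\varepsilon}))}\,d\rho\\
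&\le \frac{CM}n+C\ell^CM^2\,\varepsilon\sqrt{\frac{m_\Lambda(p)}{np}} .
\end{aligned}
$$
The function $p^{d/(d+2)}m_\Lambda(p)$ is nonincreasing. By (2), and since $d\ge2$,
$$
\frac{m_\Lambda(p)}{np}\le\Big(\frac{p_*}p\Big)^{\frac{2d+2}{d+2}}=\Big(\frac r\varepsilon\Big)^{\frac{(d+1)^2}{d+2}}\le\Big(\frac r\varepsilon\Big)^2 .
$$
Each of the $O(\log n)$ shells thus contributes at most $C\ell^CM^2r$. The rest of the ball has mass at most $2dr$ and contributes at most $CM^2r$.

The bounded differences inequality adds a term $CM^2\sqrt{\ell/n}$. Hence, with probability at least $1-\delta/2$,
$$
\sup_{f\in\mathcal F}|R(f)-\hat R(f)|\le C\ell^CM^2r.\tag{9}
$$
Theorem 3.1(a) completes the proof. ∎

## D Proof of Theorem 3.2(b): Lower Bound on the Generalization Gap

Let $\Lambda=1/\eta$. Increasing $\eta$ shrinks the flat set, so we may assume that the second term in the definition of $r=r(\Lambda)$ is at most one. Put $\Omega=\lfloor(np_*)^{1/d}\rfloor$. By (2),
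$$
n^c\le\Omega\le\sqrt n,\qquad p_*\max\{\tau^2\Omega^{d+2},\Omega^{(d+3)/2}\}\le\Lambda.\tag{10}
$$
Let $\varepsilon=c_0r$ and $p=\varepsilon^{(d+1)/2}\le c_0p_*$.

We choose a large constant $A$, then small constants $c_2,c_3$, then a small $c_0$, and finally take $n$ large. Other constants are independent of $c_0$ unless stated otherwise.

### D.1 Construction

By (3), there are $N\asymp\varepsilon^{-(d-1)/2}$ disjoint caps $Q_\nu=\mathrm{Cap}(u_\nu,12\varepsilon)$. For each cap, rotate $u_\nu$ to $e_d$ and write $x=(\sqrt\varepsilon\,s',1-\varepsilon s_d)$. Then $dx=p\,ds$, and the ball becomes
$$\{s:\|s'\|^2\le2s_d-\varepsilon s_d^2\}.$$
The cap $Q_\nu$ contains $S_\nu=\{s:\|s-e_d\|\le1/4\}$.

Let $\mathcal A=\{a\in\Omega^{-1}\mathbb Z^{d-1}:\|a\|\le1\}$. For $a\in\mathcal A$, define the affine function
$$
\lambda_{\nu,a}=4-s_d-a^{\mathsf T}s'.
$$
On the ball, $|a^{\mathsf T}s'|\le\sqrt{2s_d}\le1+s_d/2$. Hence
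$$
\lambda_{\nu,a}\le5\text{ on }\mathbb B,\qquad \lambda_{\nu,a}\le-1\text{ on }\mathbb B\setminus Q_\nu,\qquad \lambda_{\nu,a}\in[2,4]\text{ on }S_\nu.\tag{11}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1,5]$ and equals one on $[2,4]$. For integers $\Omega<j\le2\Omega$, let $g_j(t)=\chi(t)\cos(Ajt)$. Put
$$
h=c_2/\Omega,\qquad G=\max\{\tau/h,\ \Omega^{(3-d)/4}\}.
$$
The piecewise linear interpolant of $g_j$ on $h\mathbb Z$ has the form
$$g_j^h(t)=\sum_{0\le lh\le6}c_{lj}(t-lh)_+,\qquad |c_{lj}|\le h\|g_j''\|_\infty\le C\Omega.$$
Define
$$
\tilde g_j(t)=\frac1G\sum_lc_{lj}\,\phi\big(G(t-lh)\big)=\int g_j^h(t-\tau y/G)\,\varphi''(y)\,dy,
$$
where the second equality is Lemma G.1(i).

The functions $g_j$ and $g_j^h$ are $C\Omega$-Lipschitz, bounded by one, and supported in $[0,6]$. Since $\tau/G\le h$,
$$
\|\tilde g_j-g_j\|_\infty\le Cc_2,\qquad |\tilde g_j(t)|\le Ce^{-c\Omega}\quad\text{for }t\le-1,\tag{12}
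$$
with constants independent of $c_2$.

Let $J=N|\mathcal A|\Omega\asymp N\Omega^d$. For $\xi\in\mathbb R^J$, define
$$
f_\xi=\gamma\sum_{\nu,a,j}\xi_{\nu aj}\,\tilde g_j(\lambda_{\nu,a}),\qquad \gamma=c_3(\Omega^d\log n)^{-1/2}.
$$
This is a network with $\beta=0$ and neurons indexed by $(\nu,a,l)$. Its preactivations and output weights are
$$
z_{\nu al}=G(\lambda_{\nu,a}-lh),\qquad v_{\nu al}=\frac\gamma G\sum_jc_{lj}\xi_{\nu aj}.
$$
It has at most $C\Omega^d$ neurons per cap, so its width is at most $C(c_0)\,nr$. We record that
$$
nNp\le Cc_0J,\qquad \gamma^2pJ\asymp\varepsilon/\log n.\tag{13}
$$

### D.2 The Family Is Bounded and Well Separated

Call $\xi$ *good* if
$$
\|\xi\|^2\le2J,\qquad \|f_\xi\|_{L^\infty(\mathbb B)}\le D/2,\qquad \max_{\nu,a,l}|v_{\nu al}|\le C\Omega^{(3-d)/2}/G .
$$

**Lemma D.1.** *There is $\Delta$ with $\Delta^2\asymp\varepsilon/\log n$ such that the following holds. Let $\xi$ be a standard Gaussian vector in a subspace $W\subset\mathbb R^J$ of codimension at most $J/4$. Then $\xi$ is good with probability at least $1/2$, and*
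$$\mathbb P(\|f_\xi-g\|_2\le\Delta)\le e^{-J/4}\quad\text{for every }g\in L^2(\mathbb B).$$

*Proof.* By (11) and (12), each $f_\xi(x)$ is a centered Gaussian variable of variance at most $C\gamma^2\Omega^d=Cc_3^2/\log n$. Each output weight is a centered Gaussian variable of variance at most $C\gamma^2\Omega^3/G^2$.

With probability $1-o(1)$ we have $\|\xi\|^2\le2J$, and then $f_\xi$ is $n^C$-Lipschitz. Take union bounds over the weights and over a net of $\mathbb B$ of polynomial size. For small $c_3$, these show that $\xi$ is good with probability $1-o(1)$.

On $S_\nu$ we have
$$g_j(\lambda_{\nu,a})=\cos\big(4Aj-Aj(a,1)^{\mathsf T}s\big).$$
The frequency vectors $\pm Aj(a,1)$ are $A$-separated. Fix a nonzero smooth $\psi$ supported in $S_\nu$, with $0\le\psi\le1$. Consider the Gram matrix of the corresponding complex exponentials with weight $\psi$. Its diagonal entries equal $\int\psi$. Since $|\hat\psi(\omega)|\le C\|\omega\|^{-d-1}$, the absolute values of the off-diagonal entries in each row sum to at most $CA^{-d-1}$. For large $A$, this matrix is therefore at least $\frac12\int\psi$ times the identity.

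It follows that the linear map
$$T_0\xi=\gamma\sum_{\nu,a,j}\xi_{\nu aj}\,g_j(\lambda_{\nu,a})1_{S_\nu}$$
satisfies $\|T_0\xi\|_2^2\ge4c_1\gamma^2p\|\xi\|^2$ for some $c_1=c_1(d)>0$.

Let $T\xi=f_\xi1_{\cup S_\nu}$. By (12), the squared Hilbert–Schmidt norm of $T-T_0$ is at most $CJ\gamma^2(c_2^2p+e^{-c\Omega})$. For small $c_2$ this is at most $c_1\gamma^2pJ/2$. Hence $\|(T-T_0)\xi\|_2^2\le c_1\gamma^2p\|\xi\|^2$ on a subspace of dimension at least $J/2$. On that subspace,
$$\|f_\xi\|_2^2\ge c_1\gamma^2p\|\xi\|^2.$$

The restriction of $\xi\mapsto f_\xi$ to $W$ thus has $k=\lceil J/4\rceil$ singular values whose squares are at least $c_1\gamma^2p$. Set $\Delta^2=c_1\gamma^2pJ/400$. The event $\|f_\xi-g\|_2\le\Delta$ confines the corresponding $k$ Gaussian coordinates to a fixed ball of radius $\sqrt k/10$. Bounding the density by $(2\pi)^{-k/2}$ shows that this has probability at most $(\sqrt e/10)^k\le e^{-J/4}$. ∎

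### D.3 The Family Is Flat

In the rest of this appendix, regularity refers to Lemma G.2 with $\delta=1/n$ and $\ell=2\log n$. For $\tau=0$, almost surely no input lies on one of the fixed kinks.

**Lemma D.2.** *If the inputs are regular, $\max_i|y_i|\le\log n$, and $\xi$ is good, then the network $f_\xi$ satisfies $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$.*

*Proof.* Goodness and the definition of $G$ give $|v|\le C\min\{G,n^{1/8}\}$ for every output weight. By (11), a neuron of cap $\nu$ has $|\phi(z)|\le CG$ on $\mathbb B$. Outside $Q_\nu$ it has $z\le-G\le-\Omega\tau$. There, its first and second parameter derivatives are at most $n^Ce^{-c\Omega}$.

Consider the first term of (1) for a unit direction. On $Q_\nu$, the gradient with respect to the parameters of cap $\nu$ has squared norm at most $C\Omega^dG^2$. The caps are disjoint, and $P_n(Q_\nu)\le Cp$. Including the coordinate $\beta$, the Cauchy–Schwarz inequality and (10) give
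$$
P_n\dot f^2\le1+Cp\,\Omega^dG^2+o(1)\le1+Cc_0\Lambda+o(1).
$$

The second term of (1) is block diagonal over neurons. Each block has norm at most
$$C\log n\,\big(P_n|\phi'(z)|+|v|P_n|\phi''(z)|\big).$$
We have $P_n|\phi'(z)|\le Cp$. For $\tau=0$ the other summand vanishes.

For $\tau>0$, the slab $\{x\in\mathbb B:|z|\le C\tau\log n\}$ lies in $Q_\nu$, which has bounded diameter in the coordinates $s$. Its mass is therefore at most $Cp\tau\log n/G$. By regularity and (A2),
$$
|v|P_n|\phi''(z)|\le C|v|\log n\Big(\frac pG+\frac1{n\tau}\Big)\le C\log n\,(p+n^{-3/8}).
$$
Since $p\le\Lambda/\Omega$ and $\Lambda>1/2$, every block has norm $o(\Lambda)$.

Finally $1\le\eta_0\Lambda$, so $\lambda_{\max}\le(\eta_0+Cc_0+o(1))\Lambda$. This is at most $2\Lambda$ for small $c_0$ and large $n$. ∎

### D.4 Completion of the Proof

Let $\Xi$ be a maximal set of good vectors whose functions are at pairwise $L^2$ distance greater than $\Delta$. It is finite, because good vectors are bounded. Lemma D.1 with $W=\mathbb R^J$ gives $|\Xi|\ge\frac12e^{J/4}$.

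For $\xi\in\Xi$, let $\mathcal P_\xi$ have labels in $\{-D,D\}$ with conditional mean $f_\xi(x)$. Let $\mathcal P_0$ have symmetric labels. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (13),
$$
n\,\mathrm{KL}(\mathcal P_\xi\|\mathcal P_0)\le n\|f_\xi\|_2^2/D^2\le CnNp\le Cc_0J.
$$
By Fano's inequality, every estimator of $\xi\in\Xi$ has, for some $\xi$, error probability at least
$$1-\frac{Cc_0J+\log2}{\log|\Xi|}\ge\frac12,$$
provided that $c_0$ is small.

Given a risk estimator $\tilde R$, let $\hat\xi$ minimize $\tilde R(f_{\xi'};\mathcal D)$ over $\xi'\in\Xi$. Under $\mathcal P_\xi$, the event $\hat\xi\ne\xi$ implies
$$
\Delta^2\le R(f_{\hat\xi})-R(f_\xi)\le2\max_{\xi'\in\Xi}|R(f_{\xi'})-\tilde R(f_{\xi'};\mathcal D)| .
$$
By Lemma D.2, all these networks lie in $\Theta^{K,M}_{\rm flat}(\eta;\mathcal D)$ with probability at least $1-1/n$. The expected supremum in the theorem is thus at least $(\frac12-\frac1n)\Delta^2/2$. This proves the first assertion.

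Now let $y\equiv0$, and fix regular inputs. By (13), at most $CnNp\le J/4$ inputs lie in the caps. Let $W$ be the space of $\xi$ such that $f_\xi$ vanishes at those inputs. Lemma D.1 with $g=0$ gives a good $\xi\in W$ with $R(f_\xi)>\Delta^2$. This network is flat by Lemma D.2. At every other input, (12) gives $|f_\xi|\le n^Ce^{-c\Omega}$. Hence $\hat R(f_\xi)\le e^{-n^c}$. ∎

## E Proof of Theorem 3.3: Estimation Error Rates

(a) Clip the noise to $[-T,T]$, where $T=\sigma\sqrt{2\log(8n/\delta)}$. With probability at least $1-\delta/4$, this leaves the data unchanged. By symmetry, the regression function of the clipped model is still $f_0$.

Take the class $\mathcal F$ of Theorem 3.1 with $M+T$ in place of $M$ and $\delta/4$ in place of $\delta$. The right side of (9) is then at most $C\ell^Cr(1/\eta)$. In the clipped model, $\hat R(f_\theta)\le\hat R(f_0)$ implies
$$
P(f_\theta-f_0)^2=R(f_\theta)-R(f_0)\le|R(f_\theta)-\hat R(f_\theta)|+|\hat R(f_0)-R(f_0)| .
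$$
Inequality (9) bounds the first term. Hoeffding's inequality bounds the second by $C\ell^Cn^{-1/2}$. Applying (9) again, for the same class and the labels $y=f_0(x)$, bounds $|(P_n-P)(f_\theta-f_0)^2|$. A union bound finishes the proof.

(b) Use Appendix D with $D=1$, and put $\mathcal T=\{f_\xi:\xi\in\Xi\}$. The divergence of the $n$ observations from pure noise is
$$n\|f_\xi\|_2^2/(2\sigma^2)\le Cc_0J/\sigma^2.$$
Choose $c_0$ small in terms of $\sigma$. Rounding $\hat f$ to its nearest member of $\mathcal T$ and applying Fano's inequality gives a worst-case risk of at least $\Delta^2/8$.

For large $n$, we have $\max_i|y_i|\le\log n$ with probability at least $1-1/n$. Flatness then follows from Lemma D.2. ∎

## F Proof of Theorem 3.4: Flat Interpolation at Large Width

**Exponential polynomials.** Consider functions
$$g(x)=\sum_{\omega\in\{0,\dots,N\}^d}c_\omega e^{\omega^{\mathsf T}x},\qquad N\ge n.$$
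Let $\Delta\le1$ be a positive lower bound on the distances between inputs.

For $i\ne j$, choose a coordinate $s$ in which $x_i$ and $x_j$ differ by at least $\Delta/\sqrt d$. Writing $x^{(s)}$ for that coordinate, form
$$\frac{e^{x^{(s)}}-e^{x_j^{(s)}}}{e^{x_i^{(s)}}-e^{x_j^{(s)}}}.$$
The product of these factors over $j\ne i$ equals one at $x_i$ and zero at the other inputs. Thus the map $c\mapsto(g(x_i))_i$ has a right inverse of norm at most $n(C/\Delta)^n$ from $\ell^\infty$ to $\ell^1$.

By this fact and the Stone–Weierstrass theorem, it suffices to prove (a) when $g$ is an interpolating exponential polynomial. Put
$$
H=\max\{\|c\|_1,\ e^N,\ \Delta^{-n},\ 1/\epsilon,\ 1/\tau\}.
$$
We show that width $H^C$ suffices.

**Realization in the tail.** Let $q=1$ for GELU and $q=0$ for the other two activations. Define
$$E_b(y)=\varphi(-b+yb^{-q})/\varphi(-b).$$
As $u\to\infty$, the value $\varphi(-u)$ equals $1+O(u^{-2})$ times $e^{-u}$ for softplus, $-ue^{-u}$ for SiLU, and $-\Phi'(u)$ for GELU. Hence
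$$
E_b(y)=e^y\big(1+O(b^{-1/2})\big)\quad\text{uniformly for }|y|\le\sqrt b .
$$
Take $b=H^{C'}$ with $C'$ large. Replacing each $e^{\omega^{\mathsf T}x}$ by $E_b(\omega^{\mathsf T}x)$ perturbs the evaluation map by at most $H^Cb^{-1/2}$. By a Neumann series, the perturbed map has a right inverse of norm at most $H^C$.

There is thus $c'$ with $\|c'-c\|_1\le H^Cb^{-1/2}$ such that
$$f(x)=\sum_\omega c'_\omega E_b(\omega^{\mathsf T}x)$$
interpolates the data. Moreover, $\|f-g\|_\infty\le H^Cb^{-1/2}\le\epsilon$.

Implement each term of $f$ by $J=\lceil b^3\rceil$ identical neurons. Give them input weight $\tau b^{-q}\omega$, bias parameter $\tau b$, and output weight $c'_\omega/(J\tau\varphi(-b))$. By Lemma G.1(ii), each hidden-parameter derivative is at most $H^Cb/J$. Each output-weight derivative is at most $H^Ce^{-cb}$. The residuals vanish, so (1) gives
$$
\lambda_{\max}(\nabla^2\mathcal L)\le\max_i\|\nabla_\theta f(x_i)\|^2\le1+H^C\big(b^2/J+Je^{-cb}\big)\le1+\epsilon .
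$$
The width $J(N+1)^d$ is bounded by a fixed power of $H$. This proves (a).

**An interpolant with large risk.** For (b), take $\Delta=n^{-2}$. This is a valid separation with probability at least $1-n^{2-2d}\ge1-1/n$. Let
$$
k_i(x)=\Big(1-\frac1{9d}\sum_{s=1}^d\big(e^{x^{(s)}}-e^{x_i^{(s)}}\big)^2\Big)^m,\qquad g=0.9\prod_{i=1}^n(1-k_i).
$$
Then $k_i(x_i)=1$ and $0\le k_i(x)\le e^{-cm\|x-x_i\|^2}$ on $\mathbb B$. For $m=\lceil Cn^{2/d}\rceil$, it follows that $\sum_iPk_i\le0.1$.

Thus $g$ vanishes on the data, $0\le g\le0.9$, and $\|g\|_2\ge Pg\ge0.81$. We may take $N=2nm$, and $\|c\|_1\le C^{nm}$. Hence $\log H\le Cn^{1+2/d}$. The network constructed above has $\|f\|_\infty\le1$ and $R(f)\ge0.71^2>1/2$. ∎

## G Technical Lemmas

**Lemma G.1 (Activations).** *Softplus and SiLU are admissible with $q=0$, and GELU is admissible with $q=1$. Every admissible $\varphi$ has the following properties.*

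*(i) For real $z$, $|\varphi(z)-z_+|+|\varphi'(z)-1_{z>0}|\le Ce^{-c|z|}$. Also $\int\varphi''=1$ and $\phi(z)=\int(z-\tau y)_+\varphi''(y)\,dy$.*

*(ii) For $z\le-z_0$, $y\ge0$ and $j\in\{1,2\}$,*
$$
|\varphi(z-y)|\le e^{-c|z|^qy}|\varphi(z)|,\qquad |\varphi^{(j)}(z)|\le C|z|^{jq}|\varphi(z)|,\qquad ce^{-C|z|^{q+1}}\le|\varphi(z)|\le Ce^{-c|z|^{q+1}} .
$$

*(iii) The set $Z$ of real zeros of $\varphi'$ is finite. For some integer $\mu\ge0$ and all real $z$,*
$$|\varphi'(z)|\ge c\min\{1,\operatorname{dist}(z,Z)\}^\mu\exp\big(-C(-z)_+^{q+1}\big).$$

*Proof.* For softplus and SiLU, (A1) holds on $|\Im z|\le1$ because $\Re(1+e^{\pm z})\ge1$ there. As $\Re z\to-\infty$ in this strip, these functions equal $e^z(1+o(1))$ and $ze^z(1+o(1))$, respectively. In both cases $\varphi'/\varphi\to1$ along the real axis. This gives (A3).

For GELU, integration along a horizontal line gives $|\Phi(x+iy)|\le e^{y^2/2}\Phi(x)$. This proves (A1) and, together with Mills' ratio, the complex bound in (A3). For $z<0$ we also have $\varphi'/\varphi=1/z+\Phi'/\Phi\ge|z|-1/|z|$. In all three cases, (A2) follows from the explicit formulas.

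Integrating (A2) twice gives (i). Cauchy's estimate and (A3) give the middle bound in (ii). Thus $\varphi'/\varphi\asymp|z|^q$ for $z\le-z_0$, and integration gives the other two bounds.

For (iii), use (A3) and (ii) on the left tail, and $\varphi'\to1$ on the right tail. On the remaining compact interval, the nonzero analytic function $\varphi'$ has finitely many zeros, each of finite order. ∎

**Lemma G.2 (Slabs).** *Let $\ell\ge\log(n/\delta)$. With probability at least $1-\delta/2$, every set $S=\{x:u^{\mathsf T}x\in I\}$, with $I$ an interval, satisfies*
$$
\tfrac12P(S)-C\ell/n\le P_n(S)\le2P(S)+C\ell/n,\qquad C=C(d).
$$

*Proof.* These sets have VC dimension at most $C(d)$. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) bound both $(P(S)-P_n(S))/\sqrt{P(S)}$ and $(P_n(S)-P(S))/\sqrt{P_n(S)}$ by $C\sqrt{\ell/n}$, uniformly in $S$, with the stated probability. The inequality between arithmetic and geometric means gives the claim. ∎

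**Lemma G.3 (Polynomial approximation).** *Let $g$ be real on an interval $I$, and holomorphic with $|g|\le B$ on the complex $\varrho$-neighborhood of $I$. Suppose that $|I|\le T\varrho$ and $T,L\ge1$. For every integer $j\ge0$, some real polynomial of degree at most $C_jTL$ approximates $g$ on $I$ with error at most $C_jBT(|I|/\varrho)^je^{-L}$.*

*Proof.* On the $\varrho/2$-neighborhood of $I$, Cauchy's estimate gives $|g^{(j)}|\le B':=C_jB\varrho^{-j}$. This neighborhood contains the Bernstein ellipse of $I$ with parameter $\kappa=e^{c/T}$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), the degree-$N$ Chebyshev truncation of $g^{(j)}$ has error at most $2B'\kappa^{-N}/(\kappa-1)$. Take $N=\lceil TL/c\rceil$ and integrate $j$ times. ∎

**Lemma G.4 (ReLU variation ball).** *Let $\mathcal V$ be the uniformly closed convex hull of the functions $\pm(u^{\mathsf T}x-b)_+$ on $\mathbb B$, where $\|u\|=1$ and $|b|\le1$. For $0<\rho\le1$,*
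$$
\log\mathcal N(\rho,\mathcal V,L^\infty(\mathbb B))\le C\rho^{-2d/(d+3)}\log(2/\rho).
$$

*Proof.* By Siegel (2025, Theorem 3), every element of $\mathcal V$ is within uniform distance $CN^{-(d+3)/(2d)}$ of a combination of $N$ such functions whose coefficients have $\ell^1$ norm at most one. Take $N\asymp\rho^{-2d/(d+3)}$, and round each parameter to accuracy $c\rho/N$. ∎
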